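# Denoising Score Matching with Arbitrary Features: The Best Possible Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the learning curves of Denoising Score Matching (DSM) can be improved by changing the features and the training algorithm. As in George, Veiga and Macris (2025), the data are $n$ standard Gaussian vectors in dimension $d\to\infty$, with $n/d$ fixed, and the noise has variance $h=1-a^2$. The score is a linear readout of $p$ features, which we allow to be any square-integrable functions chosen independently of the data. We find the smallest width that attains a given train error $L$ and test error $E$. Above the curve $\sqrt L+h\sqrt E=a^2$, a width $O(n)$ is enough. Below it, the width jumps to order $nd$. We determine the prefactor up to a constant at each fixed noise level, and up to one logarithm uniformly as $h\to0$. In particular, a vanishing train error forces a test error of at least $a^4/h^2$ for every model with $O(nd)$ features. The lower bounds use the decay of matrix entropy under Gaussian noise, and the constructions use noise-stable random partitions.

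## 1 INTRODUCTION

Diffusion models learn to remove noise from their training samples. A large model can do this by storing the samples, and the score it learns is then a poor estimate of the true one. George, Veiga and Macris (2025) made this precise for a random features neural network (RFNN) trained by ridge regression on Gaussian data. With infinitely many noise samples per data sample, their curves show a crossover when the number of features $p$ reaches the number of samples $n$. Beyond it the train error falls, and at small times the test error becomes very large.

These curves describe one family of features and one estimator. They leave open whether other features could reach the same train error with a smaller test error, or with a smaller width. In this study we keep the data, the two errors and the linear readout of George et al., and we optimize over all feature maps and all learning rules.

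### 1.1 Main Contributions

Fix a diffusion time $t>0$, and let $a=e^{-t}$ and $h=1-a^2$. For a target train error $L$ and test error $E$, set

$$
u=\sqrt L,\qquad v=h\sqrt E,\qquad \Delta=a^2-u-v,\qquad 
\Phi=\Big(1+\frac{\Delta}{\min(u,v)}\Big)^2-1. \tag{1}
$$

Our contributions are the following.

- **An exact boundary.** Positive targets with $\Delta<0$ are attained with $O(n)$ features. Targets with $\Delta>0$ require $\Omega(nd)$ features.
- **The optimal width below the boundary.** It equals $h\Phi\cdot nd$, up to constants and one logarithmic factor. This holds uniformly over the region $\Delta>0$ and over $t\in(0,1]$.
- **The cost of interpolation.** If $p=O(nd)$ and the train error tends to zero, the limiting test error is at least $a^4/h^2$.
- **The best train error at proportional width.** Among models with bounded test error, it is of order $n/p$ for large $p/d$.

### 1.2 Related Works

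**Precise learning curves.** The analysis of George et al. (2025) was extended to training dynamics by Bonnaire et al. (2025), to manifold data by George and Macris (2026), and to any finite number $m$ of noise samples by Urfin et al. (2026). The last work finds an interpolation peak at $p=nm$, followed by a high plateau of the test error. For inner-product kernels, Latourelle-Vigeant et al. (2026) prove that gradient flow reaches a phase with vanishing train error and population DSM loss $a^2/h$. In our normalization this is $E=a^4/h^2$. Each of these results concerns a particular model and estimator. We show that, in the limit of zero train error, no choice of $O(nd)$ features does better than this value.

**Model-independent obstructions.** The closest lower bound is due to Farghly et al. (2026). They show that empirical and population score matching losses cannot both be small unless $n$ is exponential in the dimension. Their main theorem concerns losses that are integrated over time and not divided by $d$, and their fixed-time lemma is stated for a fixed score function. Neither involves the width. For the per-coordinate errors of a learned score at a fixed time, we find that the obstruction depends on the width and disappears when $p/(nd)\to\infty$.

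**Size of the model.** Ye et al. (2025) give network sizes that suffice to approximate the true and the empirical scores. The product $nd$ also appears in the law of robustness of Bubeck and Sellke (2021), as the number of parameters needed to fit noisy scalar labels with a bounded Lipschitz constant. We impose no smoothness, and here $nd$ counts features, so that the readout has $nd^2$ parameters.

### 1.3 Our Techniques

Around each training sample, we expand the learned function in Hermite polynomials of the noise. The train error prescribes the terms of degree zero and one, which we call the value and the slope, and it penalizes all higher terms. The main difficulty is to show that fitting the slopes necessarily creates higher terms. Gaussian equivalence is not available for arbitrary features.

**Matrix entropy.** A readout can cancel a limited number of directions of noise around each sample. We show that a definite fraction of the noise always lies outside these directions. The tool is the decay of matrix entropy under the Ornstein–Uhlenbeck semigroup. This decay is known: it follows from the argument of Bakry and Émery (1985) and a convexity theorem of Lieb (1973). See Chen and Tropp (2014) for matrix entropies, and Li, Junge and LaRacuente (2020) for a general matrix-valued Bakry–Émery criterion. We include the short proof. The new step is its use in Lemma 3.3.

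**Noise-stable partitions.** At small $t$, our models round blocks of coordinates to nearby centers and memorize only the rounding errors. We round by random ball carving (Charikar et al., 1998; Andoni and Indyk, 2006). The idea that rounding many coordinates together resists noise better than rounding them separately comes from Kindler et al. (2008).

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\preceq$ for the positive semidefinite order. The Gaussian noise operator is $T_\rho G(x)=\mathbb E_z\,G(\rho x+\sqrt{1-\rho^2}\,z)$.

## 2 PRELIMINARIES

### 2.1 Diffusion Models

The samples $x_1,\dots,x_n$ are i.i.d. from $P_0=\mathcal N(0,I_d)$. At time $t$, the forward process maps $x$ to $y=ax+\sqrt h\,z$, with $z\sim\mathcal N(0,I_d)$. The law $P_t$ of $y$ is standard Gaussian, so the true score is $-y$. The errors of a learned score $s$ are those of George et al. for $m=\infty$:

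$$
\mathcal E_{\rm train}=\frac1{nd}\sum_{i=1}^n\mathbb E_z\big|\sqrt h\,s(ax_i+\sqrt h z)+z\big|^2,
\qquad
\mathcal E_{\rm test}=\frac1d\,\mathbb E_{y\sim P_t}|s(y)+y|^2 .
$$

For vector-valued functions of $x$ and of the noise, let $\langle F,F'\rangle$ be the average of $F\cdot F'/d$ over $x\sim P_0$ and fresh noise, with the learned weights held fixed. Let $\langle F,F'\rangle_n$ be the same average with $x$ uniform on the training set. The corresponding norms are $\|\cdot\|$ and $\|\cdot\|_n$. In terms of the noise predictor $f=-\sqrt h\,s$,

$$
\mathcal E_{\rm train}=\|f-z\|_n^2,\qquad h\,\mathcal E_{\rm test}=\|f-\sqrt h\,y\|^2 .
$$

For fixed $x$, let $\Pi_{\le J}$ be the orthogonal projection onto polynomials of degree at most $J$ in $z$, and let $\Pi_{>J}=I-\Pi_{\le J}$.

### 2.2 Empirical Optimal Score and Memorization

George et al. decompose the train error as $\mathcal V_t+h\mathcal M_t$. Here $\mathcal M_t$ is the squared distance to the empirical optimal score, and $\mathcal V_t$ does not depend on the model. A small train error therefore implies memorization in their sense. We use the word only in this sense, and make no claim about samples generated by the backward process.

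### 2.3 Feature Models

A *model of width $p$* has the form $s=A\phi$. The map $\phi:\mathbb R^d\to\mathbb R^p$ has components in $L^2(P_t)$. It may be random and may depend on $t,n,d$, but it is independent of the samples. The matrix $A\in\mathbb R^{d\times p}$ is any measurable function of the samples, of $\phi$ and of auxiliary randomness.

This includes RFNNs of any depth, trained by ridge regression or by early-stopped gradient descent, with any number of noise samples. The train error is always evaluated with fresh noise, as above.

Throughout, $t$ is fixed, $d\to\infty$ and $n/d\to\psi_n\in(0,\infty)$. A sequence of models *attains* $(L,E)\in[0,\infty)^2$ if

$$
\limsup\mathbb E\,\mathcal E_{\rm train}\le L,\qquad \limsup\mathbb E\,\mathcal E_{\rm test}\le E .
$$

We denote by $\kappa^*(L,E)$ the infimum of $\limsup p/(nd)$ over all such sequences.

## 3 MAIN RESULTS

### 3.1 Lower Bounds for Every Feature Map

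**Theorem 3.1.** *Suppose $(L,E)$ is attained by models with $\limsup p/(nd)\le\kappa<\infty$. Then*

$$
\sqrt L+h\sqrt E\,\sqrt{1+\kappa/h}\;\ge\;a^2, \tag{2}
$$

$$
h\sqrt E+\sqrt L\,\sqrt{1+4a^2\kappa/h}\;\ge\;a^2. \tag{3}
$$

*If moreover $p/d\to\psi_p<\infty$, then*

$$
L\;\ge\;\frac{a^2\psi_n}{\psi_n+a^2(\psi_p+1)} . \tag{4}
$$

The proof is in Appendix B. Setting $L=0$ in (3) gives a bound that does not depend on $\kappa$.

**Corollary 3.2.** *If $p=O(nd)$ and $\mathbb E\,\mathcal E_{\rm train}\to0$, then $\liminf\mathbb E\,\mathcal E_{\rm test}\ge a^4/h^2$.*

Inequality (2) follows from a second-moment estimate. Inequalities (3) and (4) rest on the next lemma, proved in Appendix A. It says that overfitting the values or the slopes always produces terms of higher degree in the noise.

**Lemma 3.3.** *Let $\phi:\mathbb R^d\to\mathbb R^q$ be deterministic, with orthonormal components in $L^2(P_t)$. Let $g=A\phi(y)$, where $A$ may depend on the samples. Suppose $\mathbb E\|g\|^2$ and $\mathbb E\|g\|_n^2$ stay bounded.*

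*(i) If $q=O(n)$, then*

$$
\Big(\mathbb E\big[\langle g,x\rangle_n-\langle g,x\rangle\big]\Big)^2\le\frac{a^2}{h}\,\frac qn\;\mathbb E\|\Pi_{>0}g\|_n^2+o(1).
$$

*(ii) If $q=O(nd)$, then*

$$
\Big(\mathbb E\big[\langle g,z\rangle_n-\langle g,z\rangle\big]\Big)^2\le\frac{4a^2}{h}\,\frac q{nd}\;\mathbb E\|\Pi_{>1}g\|_n^2+o(1).
$$

The norms on the right are computed on the training samples themselves. The lemma thus applies even when $A$ is chosen to make these norms small.

### 3.2 The Optimal Width

**Theorem 3.4.** *Let $L,E>0$, and let $\Delta$ and $\Phi$ be given by (1).*

*(i) If $\Delta<0$, then $(L,E)$ is attained with $p=O(n)$. If $\Delta=0$, then $\kappa^*(L,E)=0$.*

*(ii) If $\Delta>0$, then*

$$
\frac{h\Phi}{4}\;\le\;\kappa^*(L,E)\;\le\;C\,h\Phi\,\min\Big\{\frac1h,\ \log\frac{2+\Phi}{h}\Big\},
$$

*where $C$ depends only on an upper bound for $t$. In particular, $C$ is an absolute constant for $t\le1$.*

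*(iii) For every $\psi_p>1+\psi_n$, there are models with $p/d\to\psi_p$ and bounded test error that attain the train error*

$$
L=\frac{3\psi_n}{a^4(\psi_p-1-\psi_n)}.
$$

The proof is in Appendix C.

**Remark 3.5.** The constructions use designed features, explicit weights and knowledge of $P_0$. Their role is to show that Theorem 3.1, which allows all three, is tight. We do not claim that the ridge estimator with a standard activation attains these errors.

We now read the two theorems in order of increasing width.

- **$p\asymp n$.** This is the regime of George et al. By (2), every learning curve satisfies $\sqrt L+h\sqrt E\ge a^2$. By (4) and Theorem 3.4(iii), the best train error lies between $(1-o(1))\psi_n/\psi_p$ and $(3a^{-4}+o(1))\psi_n/\psi_p$ as $\psi_p\to\infty$.

- **$n\ll p\ll nd$.** The boundary does not move. The model can fit the values at the samples at almost no cost in test error. Its average slope, however, is the same on training and test data, and the two errors ask for different slopes.

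- **$p\asymp nd$.** Targets below the boundary become attainable. When $\Delta$ is bounded away from zero, the optimal width is, up to constants and the logarithm,
$$
nd\,\Big(\frac hL+\frac1{hE}\Big).
$$
For example, at $t=0.01$ the value $a^4/h^2$ is about $2450$. By (2), attaining $L=0.01$ and $E=1$ requires more than $39\,nd$ features.

- **$p\gg nd$.** Both errors can tend to zero.

Matching a value and a gradient at every sample imposes $n(d+1)$ constraints on each output. One might therefore expect that a substantial gain requires $p\approx nd$. At small $t$ this is false. Any fixed positive pair $(u,v)$ is attained with $O(h\log(1/h))\cdot nd$ features, a vanishing fraction of that count.

## 4 DISCUSSION AND FUTURE WORK

The rise of the test error found by George et al. is shared by all feature maps and all learning rules that fit the training loss at proportional width. Avoiding it costs an extra factor of order $d$ in the width, and Theorem 3.4 gives this cost for every pair of target errors.

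Three questions remain open. First, we do not know whether the logarithm in Theorem 3.4(ii) is necessary as $t\to0$. In our construction it comes from noise that occasionally crosses the boundary of a cell. Second, Lemma 3.3 uses Gaussian data through the entropy inequality, and it would be useful to extend it to data near a manifold. Third, our lower bounds require features that are independent of the samples, so they do not apply to networks whose hidden layers are trained.

# Supplementary Materials

## A PROOF OF LEMMA 3.3

### A.1 Matrix entropy

Let $G$ be a bounded measurable map from $\mathbb R^d$ to the positive semidefinite $q\times q$ matrices. With $x$ standard Gaussian, set

$$
\bar G=\mathbb E\,G(x),\qquad \operatorname{Ent}(G)=\mathbb E\operatorname{tr}(G\log G)-\operatorname{tr}(\bar G\log\bar G).
$$

**Lemma A.1** (known). *For $\rho\in(0,1)$, we have $\operatorname{Ent}(T_\rho G)\le\rho^2\operatorname{Ent}(G)$.*

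*Proof.* By adding $\varepsilon I$ and letting $\varepsilon\to0$, we may assume $G\succeq\varepsilon I$. Lieb (1973) proved that

$$
\mathcal J(B,X)=\int_0^\infty\operatorname{tr}\big[X(B+\omega I)^{-1}X(B+\omega I)^{-1}\big]\,d\omega
$$

is jointly convex in the positive definite matrix $B$ and the symmetric matrix $X$.

For $s>0$, the map $G_s=T_{e^{-s}}G$ is smooth with bounded derivatives. Gaussian integration by parts and the integral formula for the derivative of the matrix logarithm give

$$
-\frac{d}{ds}\operatorname{Ent}(G_s)=\mathcal I(s):=\sum_{j=1}^d\mathbb E\,\mathcal J(G_s,\partial_jG_s).
$$

We have $\partial_jG_{s+s'}=e^{-s}T_{e^{-s}}\partial_jG_{s'}$, and $\mathcal J$ is quadratic in $X$. Jensen's inequality therefore gives $\mathcal I(s+s')\le e^{-2s}\mathcal I(s')$. By bounded convergence, $\operatorname{Ent}(G_s)$ tends to $\operatorname{Ent}(G)$ as $s\to0$ and to $0$ as $s\to\infty$. Hence

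$$
\operatorname{Ent}(G_s)=\int_0^\infty\mathcal I(s+s')\,ds'\le e^{-2s}\operatorname{Ent}(G).\qquad\square
$$

The next lemma limits how much of $T_\rho G(x)$ can lie in a small subspace, even when the subspace depends on $x$.

**Lemma A.2.** *Let $\Lambda,\tau>1$. Suppose $G(x)\preceq\Lambda I$ for all $x$, and $\bar G\preceq I$. For every measurable family of orthogonal projectors $P(x)$,*

$$
\log\tau\;\mathbb E\operatorname{tr}(P\,T_\rho G)\le\rho^2\log\Lambda\,\operatorname{tr}\bar G+\tau\,\mathbb E\operatorname{tr}P+2q .
$$

*Proof.* Since $s\log s\ge-1$, we have $\operatorname{Ent}(G)\le\log\Lambda\,\operatorname{tr}\bar G+q$.

Let $H=T_\rho G(x)$, and take an orthonormal basis that diagonalizes $P(x)$. By convexity, $\operatorname{tr}(H\log H)\ge\sum_jH_{jj}\log H_{jj}$. Use $s\log s\ge s\log\tau-\tau$ on the range of $P(x)$, and $s\log s\ge-1$ on its kernel. Since $\operatorname{tr}(\bar G\log\bar G)\le0$, this gives

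$$
\operatorname{Ent}(T_\rho G)\ge\log\tau\;\mathbb E\operatorname{tr}(P\,T_\rho G)-\tau\,\mathbb E\operatorname{tr}P-q .
$$

The claim follows from Lemma A.1. $\square$

### A.2 Proof of the lemma

We treat both parts together. Let $(J,r)=(0,1)$ in part (i) and $(J,r)=(1,d)$ in part (ii), so that $q=O(nr)$. Set

$$
\Lambda=n\log n,\qquad\tau=n/\log^2n .
$$

Write

$$
U(x)=\mathbb E_z\,\phi(y)\phi(y)^T=N_0(x)+N(x),
$$

where $N_0(x)$ and $N(x)$ are the Gram matrices of $\Pi_{\le J}\phi$ and $\Pi_{>J}\phi$ as functions of $z$. Then $\mathbb E\,U=I$ and $\operatorname{rank}N_0\le2r$. Moreover,

$$
\|\Pi_{>J}g\|_n^2=\frac1{nd}\sum_{i=1}^n\operatorname{tr}\big(AN(x_i)A^T\big). \tag{5}
$$

**Step 1: truncation.** We construct $\rho\in(0,1)$, matrix-valued maps $\beta(\cdot)\in\mathbb R^{q\times r}$ and $S(\cdot)\in\mathbb R^{r\times d}$, and a random vector $\zeta\in\mathbb R^d$, such that

$$
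\|\beta\|_{\rm op}^2\le\Lambda,\qquad T_\rho(\beta\beta^T)\preceq U,\qquad\|S\|_{\rm op}^2\le d/r, \tag{6}
$$

$$
\xi(x):=\mathbb E[\phi(y)\zeta^T\mid x]=(T_\rho\beta)(x)\,S(x). \tag{7}
$$

*Part (i).* Take

$$
\rho=a,\qquad\beta=\phi\,\mathbf 1\{|\phi|^2\le\Lambda\},\qquad S(x)=\sqrt d\,x^T/|x|,\qquad\zeta=S(x)^T\,\mathbf 1\{|\phi(y)|^2\le\Lambda\}.
$$

Then (6) and (7) hold, and $\rho^2/(1-\rho^2)=a^2/h$. Since $\mathbb P(|\phi|^2>\Lambda)\le q/\Lambda\to0$, we have $\|\zeta-x\|\to0$.

*Part (ii).* Split the noise as $z=(z'+z'')/\sqrt2$, with $z',z''$ independent standard Gaussian vectors. Let

$$
\sigma^2=a^2+h/2,\qquad x'=\big(ax+\sqrt{h/2}\,z'\big)/\sigma,\qquad\rho=a/\sigma .
$$

Then $x'$ is standard Gaussian and has correlation $\rho$ with $x$. Also $y=\sigma x'+\sqrt{h/2}\,z''$ and $\rho^2/(1-\rho^2)=2a^2/h$.

Let $b(x')=\mathbb E_{z''}[\phi(y)z''^T]$. Bessel's inequality gives $bb^T\preceq\mathbb E_{z''}\,\phi\phi^T$. Let $Q(x')$ be the spectral projector of $b^Tb$ on $[0,\Lambda]$, and take

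$$
\beta=bQ,\qquad S=I_d,\qquad\zeta=Q(x')z''.
$$

Again (6) and (7) hold. Furthermore,

$$
\|\zeta-z''\|^2=\frac{\mathbb E\operatorname{tr}(I-Q)}d\le\frac q{\Lambda d}\to0 .
$$

By the symmetry between $z'$ and $z''$, we have $\langle g,z\rangle=\sqrt2\,\langle g,z''\rangle$, and likewise for $\langle\cdot,\cdot\rangle_n$.

A function $F$ that does not depend on the samples satisfies $\mathbb E\|F\|_n^2=\|F\|^2$. By Cauchy–Schwarz, replacing $x$ or $z''$ by $\zeta$ therefore changes the expected inner products with $g$ by $o(1)$. Both parts reduce to

$$
\Big(\mathbb E\big[\langle g,\zeta\rangle_n-\langle g,\zeta\rangle\big]\Big)^2\le\frac{\rho^2}{1-\rho^2}\,\frac q{nr}\;\mathbb E\|\Pi_{>J}g\|_n^2+o(1). \tag{8}
$$

**Step 2: the entropy estimate.** Split $N=N^-+N^+$ spectrally, where $N^-(x)$ keeps the eigenvalues that are at most $\tau$. Since $\mathbb E\operatorname{tr}N\le q$, we have $\mathbb E\operatorname{rank}N^+\le q/\tau$. Fix $\eta\in(0,1]$ and define

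$$
\bar N=\mathbb E\,N^-,\qquad R=(\bar N+\eta I)^{-1},\qquad G=\eta\,R^{1/2}\beta\beta^TR^{1/2}.
$$

By (6) and $\eta R\preceq I$, we have $G\preceq\Lambda I$ and $\bar G\preceq I$. Let $P(x)$ be the orthogonal projector onto

$$
R^{1/2}\big(\operatorname{ran}N^+(x)+\operatorname{ran}N_0(x)+\operatorname{ran}(T_\rho\beta)(x)\big).
$$

Then $\mathbb E\operatorname{tr}P\le q/\tau+3r$. Put $X=\mathbb E\operatorname{tr}(P\,T_\rho G)$.

The projector $I-P$ annihilates $R^{1/2}(N^++N_0)R^{1/2}$. Using (6),

$$
\operatorname{tr}\bar G-X=\mathbb E\operatorname{tr}\big((I-P)T_\rho G\big)\le\eta\operatorname{tr}(R\bar N)\le\eta q .
$$

On the other hand, $\log\Lambda/\log\tau\to1$, $\operatorname{tr}\bar G\le q$, and $\tau\,\mathbb E\operatorname{tr}P+2q=O(nr)$. Lemma A.2 thus gives $X\le\rho^2\operatorname{tr}\bar G+o(nr)$. The two bounds together imply

$$
X\le\frac{\rho^2}{1-\rho^2}\,\eta q+o(nr).
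$$

The columns of $R^{1/2}T_\rho\beta$ lie in the range of $P$, and $(T_\rho\beta)(T_\rho\beta)^T\preceq T_\rho(\beta\beta^T)$. Hence, for fixed $\eta$,

$$
\mathbb E\|R^{1/2}T_\rho\beta\|_F^2\le\frac X\eta\le\frac{\rho^2}{1-\rho^2}\,q+o(nr). \tag{9}
$$

**Step 3: passing to the training samples.** We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $q\times q$ matrices $Y_i$ with $\|Y_i\|_{\rm op}\le\tau$ and $\|\sum_i\mathbb EY_i^2\|_{\rm op}\le\nu$, it states that

$$
\mathbb P\Big(\Big\|\sum_iY_i\Big\|_{\rm op}\ge s\Big)\le2q\exp\Big(-\frac{s^2/2}{\nu+\tau s/3}\Big).
$$

Take $Y_i=N^-(x_i)-\bar N$. Since $\mathbb E(N^-)^2\preceq\tau I$, we may take $\nu=n\tau$. The event

$$
\Omega=\Big\{\Big\|\frac1n\sum_iN^-(x_i)-\bar N\Big\|_{\rm op}\le\eta\Big\}
$$

then satisfies $\mathbb P(\Omega^c)\le2q\exp(-\tfrac38\eta^2\log^2n)$. On $\Omega$, identity (5) gives, for every $A$,

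$$
\frac1d\operatorname{tr}(AR^{-1}A^T)\le\|\Pi_{>J}g\|_n^2+2\eta\|g\|^2 . \tag{10}
$$

By (7),

$$
\langle g,\zeta\rangle_n-\langle g,\zeta\rangle=\frac1d\operatorname{tr}(A\Xi),\qquad\Xi=\frac1n\sum_i\xi(x_i)-\mathbb E\,\xi .
$$

The matrix $R$ is deterministic. Independence of the samples, (6) and (9) give

$$
\frac1d\,\mathbb E\|R^{1/2}\Xi\|_F^2\le\frac1{nr}\,\mathbb E\|R^{1/2}T_\rho\beta\|_F^2\le\frac{\rho^2}{1-\rho^2}\,\frac q{nr}+o(1). \tag{11}
$$

We always have $\|\Xi\|_F\le2\sqrt{\Lambda d}$. So $\Omega^c$ contributes at most $2\big(\Lambda\,\mathbb P(\Omega^c)\,\mathbb E\|g\|^2\big)^{1/2}=o(1)$ to $\mathbb E|\operatorname{tr}(A\Xi)|/d$. On $\Omega$ we apply Cauchy–Schwarz with (10) and (11). The left side of (8) is therefore at most

$$
\Big(\frac{\rho^2}{1-\rho^2}\,\frac q{nr}\Big)\Big(\mathbb E\|\Pi_{>J}g\|_n^2+2\eta\,\mathbb E\|g\|^2\Big)+o(1).
$$

Since $\eta>0$ is arbitrary, (8) follows. $\square$

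## B PROOF OF THEOREM 3.1

**Reduction to deterministic features.** Each of (2), (3) and (4) defines a closed convex subset $\mathcal C$ of $[0,\infty)^2$ that is stable under increasing either coordinate. Suppose random features attain a pair outside $\mathcal C$. Some linear form with strictly positive coefficients is smaller at this pair than its infimum on $\mathcal C$. For each $d$, fix a realization of $\phi$ whose conditional expected errors make this form no larger than its average. These errors are bounded, and a subsequence converges to a point outside $\mathcal C$. It is therefore enough to treat deterministic features. We write $\bar L$ and $\bar E$ for the expected train and test errors.

**A second-moment estimate.** Let $g=A\phi$, where $\phi$ has $q$ orthonormal components, and let $b(x)=\mathbb E_z[\phi(y)z^T]$. Bessel's inequality gives $\mathbb E\|b\|_F^2\le q$, so $\mathbb E\|\frac1n\sum_ib(x_i)-\mathbb Eb\|_F^2\le q/n$. By Cauchy–Schwarz,

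$$
\mathbb E\big|\langle g,z\rangle_n-\langle g,z\rangle\big|\le\sqrt{\frac q{nd}\;\mathbb E\|g\|^2}. \tag{12}
$$

Since $\mathbb E[z\mid y]=\sqrt h\,y$ and $\mathbb E[x\mid y]=ay$, we also have

$$
\langle g,z\rangle=\sqrt h\,\langle g,y\rangle,\qquad\langle g,x\rangle=a\,\langle g,y\rangle . \tag{13}
$$

**Proof of (2).** Let $g=f-\sqrt h\,y$. Then $\mathbb E\|g\|^2=h\bar E$ and

$$
a^2=\langle z-f,z\rangle_n+\langle g,z\rangle_n . \tag{14}
$$

Write $g=g_1+g_\perp$, where $g_1$ is the componentwise projection onto linear functions of $y$. As $g_1$ is linear, $\langle g_1,z\rangle_n=\langle g_1,z\rangle\le\sqrt h\,\|g_1\|$. The components of $g_\perp$ lie in a deterministic space of dimension at most $p$, and $\langle g_\perp,z\rangle=0$ by (13). Applying (12) to $g_\perp$ gives

$$
a^2\le\sqrt{\bar L}+\sqrt{h\,\mathbb E\|g_1\|^2}+\sqrt{\tfrac p{nd}\,\mathbb E\|g_\perp\|^2}\le\sqrt{\bar L}+\sqrt{h\bar E}\,\sqrt{h+\tfrac p{nd}} .
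$$

This proves (2), and it holds for all finite $n$, $d$ and $p$.

**Proof of (3).** Keep the same $g$. Its components lie in a deterministic space of dimension $q\le p+d$, so $\limsup q/(nd)\le\kappa$. Both norms of $g$ are bounded in mean square, because both errors are bounded. Set

$$
L_1=\mathbb E\|\Pi_{\le1}(f-z)\|_n^2,\qquad L_2=\mathbb E\|\Pi_{>1}g\|_n^2 .
$$

Since $f-z-g$ is affine in $z$, we have $L_1+L_2=\bar L$. The first term in (14) has expectation at most $\sqrt{L_1}$. By (13), $\mathbb E\langle g,z\rangle\le h\sqrt{\bar E}$. Lemma 3.3(ii) now gives

$$
a^2\le\sqrt{L_1}+h\sqrt{\bar E}+\sqrt{4a^2\kappa L_2/h}+o(1)\le h\sqrt{\bar E}+\sqrt{\bar L}\,\sqrt{1+4a^2\kappa/h}+o(1).
$$

**Proof of (4).** Let $c=\mathbb E\langle f,y\rangle$, which is bounded, and now put $g=f-cy$. Again $q\le p+d$. By (13), $\mathbb E\langle g,x\rangle=\mathbb E\langle g,z\rangle=0$. By (12), $\mathbb E\langle g,z\rangle_n=o(1)$.

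Let $\omega=\mathbb E\langle g,x\rangle_n$ and $L_2=\mathbb E\|\Pi_{>0}g\|_n^2$. The two orthogonal parts of the train error satisfy

$$
\mathbb E\|\Pi_{\le0}(f-z)\|_n^2\ge\big(\mathbb E\langle f,x\rangle_n\big)^2=(ac+\omega)^2,
$$

$$
\mathbb E\|\Pi_{>0}(f-z)\|_n^2=\mathbb E\|\Pi_{>0}g-(1-c\sqrt h)z\|_n^2=L_2+(1-c\sqrt h)^2+o(1).
$$

With $\nu=(\psi_p+1)/\psi_n$, Lemma 3.3(i) gives $|\omega|\le\sqrt{a^2\nu L_2/h}+o(1)$. Apply Cauchy–Schwarz to the identity

$$
\frac a{\sqrt h}=\frac a{\sqrt h}\,(1-c\sqrt h)+(ac+\omega)-\omega .
$$

We obtain $a^2/h\le(a^2/h+1+a^2\nu/h)\,\bar L+o(1)$. Since $a^2+h=1$, this yields $L\ge a^2/(1+a^2\nu)$, which is (4). $\square$

## C PROOF OF THEOREM 3.4

In this appendix, $C$ denotes constants that depend only on an upper bound for $t$. We describe targets by the coordinates $(u,v)$ of (1). We construct $g=f-\sqrt h\,y$. It should be small on test data, and on training data it should be close to

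$$
w=z-\sqrt h\,y=\frac{a^2y-ax}{\sqrt h}.
$$

### C.1 From a fixed dimension to dimension $d$

Fix an integer $k$. A *scheme* consists of a map $g_0:\mathbb R^k\to\mathbb R^k$ and finitely many triples $(\chi_\alpha,D_\alpha,\theta_\alpha)$. Here $\chi_\alpha:\mathbb R^k\to\mathbb R$, the set $D_\alpha\subset\mathbb R^k$ has Gaussian measure $\pi_\alpha>0$, and $\theta_\alpha:D_\alpha\to\mathbb R^k$. All functions are measurable and grow at most polynomially.

With $x,y,w$ taken in dimension $k$, let $\sigma_\alpha^2=\mathbb E[|\theta_\alpha(x)|^2\mid x\in D_\alpha]$, and define

$$
B=\frac1k\,\mathbb E\Big|g_0(y)+\sum_{\alpha:\,x\in D_\alpha}\chi_\alpha(y)\theta_\alpha(x)-w\Big|^2,
$$

$$
V=\frac1k\sum_\alpha\sigma_\alpha^2\,\mathbb E\,\chi_\alpha(y)^2,\qquad
V'=\frac1k\sum_\alpha\sigma_\alpha^2\,\mathbb E\big[\chi_\alpha(y)^2\,\mathbf 1\{x\notin D_\alpha\}\big].
$$

**Lemma C.1.** *For every scheme and every $M>1$, there are models with $\limsup p/(nd)\le\frac Mk\sum_\alpha\pi_\alpha$ that attain*

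$$
L=B+\frac{3hV+V'}{a^6(M-1)},\qquad hE=\frac1k\,\mathbb E|g_0|^2+\frac V{a^6(M-1)} .
$$

*The outputs are divided into blocks of size $k$. All blocks have the same expected errors and use the same number of features.*

*Proof.* **Features.** Divide the coordinates into blocks of size $k$. On the fewer than $k$ remaining coordinates, set $g=0$, which changes the errors by $o(1)$. Write $y_{\mathsf b}$ for the restriction of $y$ to a block $\mathsf b$.

For each $\alpha$, let $\psi_\alpha$ be a vector of $q_\alpha=\lceil Mn\pi_\alpha\rceil$ independent centered Gaussian fields on $\mathbb R^d$ with covariance

$$
\mathsf K(y,y')=\Big(\frac{y\cdot y'}{|y||y'|}\Big)^3 .
$$

Each field is a cubic form in $y/|y|$ with i.i.d. standard Gaussian coefficients. The fields are independent across $\alpha$ and shared by all blocks. The features are the coordinates of $\sqrt h\,y_{\mathsf b}+g_0(y_{\mathsf b})$ and of $\chi_\alpha(y_{\mathsf b})\psi_\alpha(y)$. This gives the stated width.

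**Weights.** Fix a block. Let $I_\alpha=\{i:x_{i,\mathsf b}\in D_\alpha\}$ and $n_\alpha=|I_\alpha|$. For $i\in I_\alpha$, let $\Psi_\alpha$ have rows $\psi_\alpha(x_i)^T$, and let $\Theta_\alpha$ have rows $a^{-3}\theta_\alpha(x_{i,\mathsf b})^T$. Let $K_\alpha$ be the kernel matrix of these samples.

Let $\Omega$ be the event that $\sum_{i\ne j}\mathsf K(x_i,x_j)^2\le d^{-1/2}$ and that, for all $\alpha$,

$$
|n_\alpha-n\pi_\alpha|\le n^{3/4},\qquad\|\Theta_\alpha\|_F^2\le a^{-6}n\pi_\alpha\sigma_\alpha^2+n^{3/4}.
$$

For fixed $y$, we have $\mathbb E\,\mathsf K(y,x_i)^2\le15/d^3$. Markov's and Chebyshev's inequalities then give $\mathbb P(\Omega)\to1$. On $\Omega$, we have $\|K_\alpha-I\|_{\rm op}\le d^{-1/4}$. Define

$$
F_\alpha(y)=\Theta_\alpha^T(\Psi_\alpha\Psi_\alpha^T)^{-1}\Psi_\alpha\psi_\alpha(y)
$$

on $\Omega$, and $F_\alpha=0$ otherwise. The model is

$$
g_{\mathsf b}(y)=g_0(y_{\mathsf b})+\sum_\alpha\chi_\alpha(y_{\mathsf b})F_\alpha(y).
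$$

The event $\Omega^c$ contributes $o(1)$ to both errors, because $g_0(y_{\mathsf b})$ and $w_{\mathsf b}$ have fixed square-integrable laws.

**Variance.** Condition on samples in $\Omega$ and on $y$, and let $\mathbf k=(\mathsf K(y,x_i))_{i\in I_\alpha}$. Gaussian conditioning gives

$$
\psi_\alpha(y)=\Psi_\alpha^TK_\alpha^{-1}\mathbf k+\varsigma\,\gamma,\qquad\varsigma^2=1-\mathbf k^TK_\alpha^{-1}\mathbf k,
$$

where $\gamma$ is a standard Gaussian vector independent of $\Psi_\alpha$. The inverse Wishart mean is $\mathbb E(\Psi_\alpha\Psi_\alpha^T)^{-1}=K_\alpha^{-1}/(q_\alpha-n_\alpha-1)$. Hence $F_\alpha(y)$ has mean $\Theta_\alpha^TK_\alpha^{-1}\mathbf k$ and total variance

$$
\varsigma^2\,\frac{\operatorname{tr}(\Theta_\alpha^TK_\alpha^{-1}\Theta_\alpha)}{q_\alpha-n_\alpha-1}\le\frac{\varsigma^2\sigma_\alpha^2}{a^6(M-1)}+o(1).
$$

These variances add over $\alpha$, by independence of the fields.

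**Mean.** By exchangeability, the expected train error can be computed at $y=ax_1+\sqrt h\,z$. There are two cases.

1. Suppose $y$ is a test point, or $y=ax_1+\sqrt h\,z$ with $1\notin I_\alpha$. Every entry of $\mathbf k$ involves a sample independent of $y$. Given $(x_1,y)$, the expectation of $|\mathbf k|^2$ is at most $15n/d^3$ in the training case, and the same bound holds given $y$ in the test case. On $\Omega$, the mean of $F_\alpha(y)$ has squared norm $O(n)|\mathbf k|^2$, whose expectation is $O(n^2/d^3)=o(1)$. We use $\varsigma^2\le1$.

2. Suppose $y=ax_1+\sqrt h\,z$ with $1\in I_\alpha$. Let $\varrho=\mathsf K(y,x_1)$, which is bounded and tends to $a^3$ in probability. Write $\mathbf k=\varrho K_\alpha e_1+\tilde{\mathbf k}$. Then $\tilde{\mathbf k}_1=0$, and the expectation of $|\tilde{\mathbf k}|^2$ given $(x_1,z)$ is at most $60n/d^3$. The mean of $F_\alpha(y)$ is thus $\varrho\,a^{-3}\theta_\alpha(x_{1,\mathsf b})$, up to an error that is negligible as in case 1. Conditioning on more samples reduces variance, so $\varsigma^2\le1-\varrho^2$. This bound tends to $1-a^6\le3h$.

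Add the squared biases and the variances, the latter weighted by $\chi_\alpha(y_{\mathsf b})^2$. The block variables have fixed laws with all moments finite, so the limits pass through the expectations. This gives both formulas. $\square$

### C.2 Proof of parts (i) and (iii)

Take $k=1$ and $v_0\in[0,a^2]$. Let $g_0(y)=v_0y/\sqrt h$, and use the single triple

$$
\chi=1,\qquad D=\mathbb R,\qquad\theta(x)=-a(h+v_0)x/\sqrt h .
$$

Then $g_0(y)+\theta(x)-w=-(a^2-v_0)z$. Hence $B=(a^2-v_0)^2$, $V\le a^2/h$ and $V'=0$. Because $\chi=1$, all blocks use the same random features, so $p=d+\lceil Mn\rceil$.

As $M\to\infty$, the attained point tends to $(u,v)=(a^2-v_0,v_0)$. If $\Delta<0$, some such point lies strictly below the target in both coordinates, and a finite $M$ suffices. Letting $M$ grow slowly with $d$ attains every point of the segment $u+v=a^2$ with $p=o(nd)$. This proves (i).

For (iii), take $v_0=a^2$ and $M=(\psi_p-1)/\psi_n$. Lemma C.1 gives $L=3/(a^4(M-1))$, as claimed.

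### C.3 A noise-stable partition

**Lemma C.2.** *Let $k\ge2$, $\lambda\ge4$ and $R=k\lambda\sqrt h$. There are a map $\hat c:\mathbb R^k\to\mathbb R^k$ with $|\hat c(y)-y|\le R$, and sets $D_c\subset\mathbb R^k$ indexed by points $c$, only finitely many of them nonempty, such that:*

*(a) $\sum_c\mathbb P(x\in D_c)\le27$;*

*(b) $x\in D_c$ implies $|x|\le\lambda\sqrt k$ and $|c-ax|\le3R/2$;*

*(c) the event $\mathcal F=\{x\notin D_{\hat c(y)}\}$ has probability at most $15e^{-\lambda^2/8}$.*

*Proof.* Take a unit-rate Poisson process on $\mathbb R^k\times(0,\infty)$, viewed as centers with arrival times. Let $\hat c(y)$ be the first center to arrive within distance $R$ of $y$. Set $R_\pm=R(1\pm1/k)$, and let $c^*(x)$ be the first center within distance $R_-$ of $ax$. Let $\mathcal T(x)$ be the set of centers within distance $R_+$ of $ax$ that arrive no later than $c^*(x)$. Define

$$
D_c=\{x:\ |x|\le\lambda\sqrt k,\ c\in\mathcal T(x)\}.
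$$

Property (b) is immediate. Almost surely, the compact set $\{ax:|x|\le\lambda\sqrt k\}$ is covered in finite time by the balls of radius $R_-$ around the centers. So only finitely many $D_c$ are nonempty.

The size of $\mathcal T(x)$ is geometric, with mean $(R_+/R_-)^k=\big(\frac{k+1}{k-1}\big)^k\le9$.

Next, let $R'\in\{R_-,R\}$, and let $o$ be a vector independent of $z$ with $|o|\le R'$. If $|o+\sqrt h\,z|>R'+R/k$, then expanding the square shows that

$$
o\cdot z>R'\lambda/2\qquad\text{or}\qquad|z|^2>k\lambda^2/2 .
$$

The first event has probability at most $e^{-\lambda^2/8}$. Since $\mathbb Ee^{|z|^2/4}=2^{k/2}$, the second has probability at most $(\sqrt2\,e^{-\lambda^2/8})^k\le e^{-\lambda^2/8}$.

Apply this to $o=ax-c^*(x)$ and to $o=\hat c(y)-y$. By stationarity, each of these vectors is uniform in its ball and independent of $(x,z)$. Outside an event of probability at most $4e^{-\lambda^2/8}$, we get

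$$
|y-c^*(x)|\le R\qquad\text{and}\qquad|\hat c(y)-ax|\le R_+ .
$$

The first inequality shows that $\hat c(y)$ arrives no later than $c^*(x)$. With the second, it gives $\hat c(y)\in\mathcal T(x)$. Also $\mathbb P(|x|>\lambda\sqrt k)\le e^{-\lambda^2/8}$.

On average over the process, the sum in (a) is thus at most $9$, and $\mathbb P(\mathcal F)\le5e^{-\lambda^2/8}$. By Markov's inequality, some realization satisfies both bounds within a factor $3$. Finally, we discard the sets $D_c$ of measure zero. $\square$

### C.4 Targets on the diagonal

**Lemma C.3.** *For $\delta\in(0,1]$, the point $u=v=\sqrt\delta$ is attained by a model from Lemma C.1 with*

$$
\limsup\frac p{nd}\le\frac{Ch}\delta\,\min\Big\{\frac1h,\ \log\frac3{h\delta}\Big\}.
$$

*Proof.* It suffices to obtain $L\le C\delta$ and $h^2E\le C\delta$, and then to rescale $\delta$.

**The bound $C/\delta$.** Take $k=1$, $g_0=0$, and the two triples $(y,\mathbb R,a^2/\sqrt h)$ and $(1,\mathbb R,-ax/\sqrt h)$. Then $B=V'=0$ and $V\le2/h$. The choice $M=2/\delta$ gives the required errors, with width ratio $4/\delta$.

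**The logarithmic bound.** Let $\lambda^2=16\log(3/(h\delta))$ in Lemma C.2, so that $\mathbb P(\mathcal F)^{1/2}\le Ch\delta$. Define

$$
\tilde g(y)=\frac{a^2(y-\hat c(y))}{\sqrt h},\qquad\chi_c(y)=\mathbf 1\{\hat c(y)=c\},\qquad\theta_c(x)=\frac{a^2c-ax}{\sqrt h}.
$$

We have $|\tilde g|\le k\lambda$. Since $a^2c-ax=a^2(c-ax)-ahx$, property (b) gives $|\theta_c|\le3k\lambda$ on $D_c$. Outside $\mathcal F$,

$$
\tilde g(y)+\sum_{c:\,x\in D_c}\chi_c(y)\theta_c(x)=w, \tag{15}
$$

and on $\mathcal F$ the sum vanishes. We distinguish two cases.

*Case $\delta\ge2h\lambda^2$.* Take $k=\lfloor\delta/(h\lambda^2)\rfloor\ge2$, $M=2$, $g_0=\tilde g$, and the triples $(\chi_c,D_c,\theta_c)$. By (15), Cauchy–Schwarz and $w\sim\mathcal N(0,a^2I_k)$,

$$
B\le Ck\lambda^2\,\mathbb P(\mathcal F)^{1/2},\qquad V\le9k\lambda^2,\qquad V'\le9k\lambda^2\,\mathbb P(\mathcal F).
$$

So $L$ and $h^2E$ are at most $Chk\lambda^2\le C\delta$. The width ratio is at most $54/k\le108\,h\lambda^2/\delta$.

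*Case $\delta<2h\lambda^2$.* Take $k=2$, $M=4h\lambda^2/\delta>2$ and $g_0=0$. Use the triples $(\chi_c,D_c,\theta_c)$ together with $(\chi_c\tilde g_j,D_c,e_j)$ for $j=1,2$, where $e_j$ is a coordinate vector. The added triples reproduce $\tilde g$ outside $\mathcal F$. Hence

$$
B\le C\,\mathbb P(\mathcal F)^{1/2},\qquad V\le20\lambda^2,\qquad V'\le20\lambda^2\,\mathbb P(\mathcal F).
$$

So $L$ and $h^2E$ are at most $C\delta+Ch\lambda^2/M\le C\delta$. The width ratio is at most $81M/2=162\,h\lambda^2/\delta$. $\square$

### C.5 Proof of part (ii)

Let $\mu=\min(u,v)$.

**Lower bound.** If $\mu=v$, inequality (2) gives $\kappa\ge h\Phi$. If $\mu=u$, inequality (3) gives $\kappa\ge h\Phi/(4a^2)$. In both cases $\kappa^*\ge h\Phi/4$.

**Upper bound when $\Delta\ge\mu/2$.** Put

$$
\omega=\frac{\Delta+2\mu}{a^2}\in(0,1],\qquad\sqrt\delta=\frac\mu\omega\le\frac12 .
$$

Then $(u,v)=\omega(\sqrt\delta,\sqrt\delta)+(1-\omega)(u_0,v_0)$ for a point $(u_0,v_0)$ of the segment $u_0+v_0=a^2$.

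Take the same convex combination of the scores from Lemma C.3 and Section C.2, using the union of their features. By Minkowski's inequality, it attains $(u,v)$. The second score uses only $o(nd)$ features. Here $\Phi\ge5/4$, so

$$
\frac1\delta=\frac{(2+\Delta/\mu)^2}{a^4}\le C\Phi .
$$

Lemma C.3 now gives the claimed bound.

**Upper bound when $\Delta<\mu/2$.** By the previous case, the point $(u-\mu/2,\,v-\mu/2)$ is attained with width ratio at most $Ch\min\{1/h,\log(2/h)\}$. By Section C.2, the point $(u+\Delta/2,\,v+\Delta/2)$ is attained with $o(nd)$ features.

Use the first model on a fraction $\varepsilon=2\Delta/\mu<1$ of the output blocks, and the second model on the remaining outputs. Discard the features of the unused blocks. By the last statement of Lemma C.1, this multiplies the width ratio by $\varepsilon$, and $\varepsilon\le\Phi$. The limiting train error is at most

$$
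\varepsilon\Big(u-\frac\mu2\Big)^2+(1-\varepsilon)\Big(u+\frac\Delta2\Big)^2\le u^2-\frac34\,\varepsilon\mu u+\frac54\,\Delta u\le u^2 .
$$

The same computation with $v$ in place of $u$ bounds $h^2$ times the test error by $v^2$. This completes the proof of Theorem 3.4. $\square$
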